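# On the asymptotic normality of the Nadaraya-Watson estimator for irregularly spaced spatial data: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorem of El Machkouri, Fan and Reding for the Nadaraya-Watson estimator on arbitrary finite subsets of $\mathbb Z^d$. The $\mathbb R^N$-valued predictors satisfy their strong mixing or physical dependence condition, the noise is iid and independent of the predictors, and the bandwidth conditions are minimal. Conditioning on the predictors reduces the theorem to Lyapunov's theorem and one variance bound. For $N\le2$ we use only the original hypotheses. For $N\ge3$ we show that the original statement is false, and we prove it after adding a moment bound that the original proof also uses.

*AMS Subject Classifications:* 62G08, 62G20, 60F05, 60G60.

*Key words and phrases:* Nadaraya-Watson estimator, random fields, strong mixing, physical dependence measure, conditioning, asymptotic normality.

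## 1 Introduction

The kernel estimator of Nadaraya [13] and Watson [19] recovers a regression function by local averaging, and confidence intervals based on it require a limit law. We study this law for observations at the sites of an arbitrary finite set $\Lambda_n\subset\mathbb Z^d$.

Let $(X_i)_{i\in\mathbb Z^d}$ be a strictly stationary $\mathbb R^N$-valued field with marginal density $f$. The responses are $Y_i=R(X_i,\eta_i)$, where $R$ is measurable and the $\eta_i$ are iid and independent of $(X_i)_{i\in\mathbb Z^d}$. Put $r(u)=\mathbb E[R(u,\eta_0)]$ if $f(u)>0$ and $r(u)=\mathbb E[Y_0]$ otherwise, and let $\varphi=rf$. Given a kernel $K$ with $\int K=1$ and a bandwidth $b_n>0$, write $K_n(x,u)=K((x-u)/b_n)$ and
$$
f_n(x)=\frac{\sum_{i\in\Lambda_n}K_n(x,X_i)}{|\Lambda_n|b_n^N},\qquad
\varphi_n(x)=\frac{\sum_{i\in\Lambda_n}Y_iK_n(x,X_i)}{|\Lambda_n|b_n^N}.
$$
The estimator is $r_n(x)=\varphi_n(x)/f_n(x)$, replaced by the sample mean of the $Y_i$ when $f_n(x)=0$.

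Asymptotic normality of kernel regression estimators under mixing was studied by Robinson [15] for time series, and by Biau and Cadre [1] and Hallin et al. [9] for rectangular regions. El Machkouri, Fan and Reding [5, Theorem 2] treat arbitrary regions, for mixing and non-mixing fields, when $b_n\to0$ and $|\Lambda_n|b_n^N\to\infty$. They derive the joint limit law of $(\varphi_n,f_n)$ by Lindeberg's method for dependent variables. In the non-mixing case they first approximate by $m$-dependent fields, using Burkholder's inequality. We know of no other proof of their theorem.

The joint limit law is not needed. The error of $r_n(x)$ is the sum of a noise term and a design term. The noise term has independent summands once the predictors are given, and the design term is negligible. Dependence therefore enters only through covariances of pairs. We use this to prove the theorem of [5] as stated when $N\le2$. When $N\ge3$ that statement is false, and we prove it under the additional bound (M) below, on which the proof in [5] also relies.

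Several ingredients are known. Separating noise from design is classical in kernel regression; for dependent designs see Mielniczuk and Wu [12] and Robinson [16], who treats spatial data under conditions on joint densities. Combining a joint density bound with a pairwise mixing bound is standard; see Bosq [2] and Johannes and Subba Rao [11]. Our coupling resamples innovations, as in [20], [6] and [10]. Lemma 1 starts from Glaeser's inequality [7].

Section 2 states the results and Section 3 gives the counterexample. Section 4 contains two lemmas, and Section 5 deduces the theorem from them.

## 2 Main results

We write $|i|$ for the maximum norm on $\mathbb Z^d$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\mathbb L^p(\mathbb P)$ norm. The strong mixing coefficient (Rosenblatt [17]) used here is
$$
\alpha_{1,\infty}(n)=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_0),\ B\in\sigma(X_i;\,|i|\ge n)\big\}.
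$$
We also consider square integrable fields of the form
$$
X_i=G(\varepsilon_{i-k};\,k\in\mathbb Z^d),\tag{1}
$$
with iid innovations $\varepsilon_k$. Their physical dependence measure [20, 6] is $\delta_{i,2}=\|X_i-X_i^*\|_2$, where $X_i^*$ is computed with an independent copy in place of $\varepsilon_0$.

Fix $\theta>0$ and set
$$
p=2+\theta,\qquad \gamma=\frac{\theta}{2+\theta}=1-\frac2p,
$$
$$
q=\frac{(3N+2)\theta^2+(10N+8)\theta+8N}{2\theta(\theta+2)N}=\frac32+\frac2\theta+\frac{\theta+4}{N(\theta+2)}.
$$
In this notation the hypotheses of [5] are as follows.

**(A1)** $b_n\to0$ and $|\Lambda_n|b_n^N\to\infty$. The kernel is symmetric, bounded and Lipschitz, $\int(1+\|t\|^2)|K(t)|\,dt<\infty$, and $\|t\|\,|K(t)|\to0$ as $\|t\|\to\infty$.

**(A2)** For $j\ne0$, the pair $(X_0,X_j)$ has a density $f_{0,j}$, and $|f_{0,j}(u,v)-f(u)f(v)|$ is bounded uniformly in $j,u,v$.

**(A3)** One of the following holds:

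- (i) $\sum_{n\ge1}n^{d(3-\gamma)-1}\alpha_{1,\infty}^\gamma(n)<\infty$;
- (ii) the field has the form (1) and $\sum_{i\in\mathbb Z^d}|i|^{dq}\delta_{i,2}^\gamma<\infty$.

**(A4)** $\mathbb E|Y_0|^p<\infty$, and $u\mapsto\mathbb E[|Y_0|^k\mid X_0=u]$ is continuous for $k\in\{1,2,p\}$. Both $f$ and $\varphi$ are twice differentiable, and their second partial derivatives are bounded.

The additional bound, at a point $x$, is
$$
\mathbb E\big[|Y_0|^pK_n^2(x,X_0)\big]=O(b_n^N).\tag{M}
$$

**Proposition 1.** *Under (A1) and (A4), the bound (M) holds at every $x$ in each of these cases:*

- *(a) $N\le2$;*
- *(b) $\|t\|^NK^2(t)$ is bounded;*
- *(c) $\mathbb E[|Y_0|^p\mid X_0=u]f(u)$ is bounded.*

**Theorem 1.** *Assume (A1)–(A4) and let $f(x)>0$. If $N\ge3$, assume also (M). Then*
$$
\sqrt{|\Lambda_n|b_n^N}\left(r_n(x)-\frac{\mathbb E[\varphi_n(x)]}{\mathbb E[f_n(x)]}\right)\xrightarrow[n\to\infty]{\text{Law}}\mathcal N\big(0,\sigma^2(x)\big),
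$$
*where $\sigma^2(x)=\frac{V(x)}{f(x)}\int K^2$ and $V(u)=\mathbb E[Y_0^2\mid X_0=u]-r^2(u)$.*

**Corollary 1.** *Under the hypotheses of Theorem 1, if $|\Lambda_n|b_n^{N+4}\to0$, then the same limit holds with the centering $r(x)$.*

The extra hypothesis cannot simply be deleted.

**Proposition 2.** *For every $N\ge3$ there is an example with iid observations and $f(0)>0$ in which (A1)–(A4) hold, but the sequence in Theorem 1 is not tight at $x=0$.*

In [5], the bound (M) is obtained from Lemma 1 and used in the proof of Lemma 4. That Lemma 1 applies Parzen's one-dimensional Theorem 1A [14], whose $N$-dimensional version [3] assumes $\|t\|^N|K(t)|\to0$. This condition implies (b). Thus Theorem 1 covers the statement of [5] with the kernel condition so corrected, and more generally every case in which the conclusion of their Lemma 1 holds.

There are two further differences. First, the constant in [5, Proposition 1] involves the Lipschitz constant of $R(\cdot,\eta_0)$, which (A1)–(A4) do not require to be finite. Our Lemma 1 avoids any such requirement. Second, our proof uses mixing only between two sites, so $\alpha_{1,\infty}$ may be replaced by its two-site analogue $\alpha_{1,1}$. On the other hand, our method gives no central limit theorem for $f_n$ itself.

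## 3 A counterexample

From now on, $\lesssim$ denotes an inequality up to a constant independent of $n$, of the lattice sites and of the arguments of the functions involved.

We align distant peaks of the kernel with distant peaks of the noise level. A related effect of kernel tails on density estimators is discussed in [18].

*Proof of Proposition 2.* Let $e_1,\dots,e_N$ be the standard basis and $T(t)=\max(1-\|t\|,0)$. Put $\theta=1/(9N)$ and
$$
b_n=\exp(-n^3),\quad h_n=b_n^{5/4},\quad \rho_n=b_nh_n,\quad m_n=b_n^{(1-9N)/8},\quad t_n=ne_1/b_n.
$$
Define
$$
K(t)=c\sum_{n\ge1}h_n\Big[T\Big(\frac{t-t_n}{h_n}\Big)+T\Big(\frac{t+t_n}{h_n}\Big)\Big],\qquad
s(u)=1+\sum_{n\ge1}m_nT\Big(\frac{u-ne_1}{\rho_n}\Big),
$$
with $c$ chosen so that $\int K=1$. In each sum the supports are disjoint. The kernel is symmetric, bounded and Lipschitz. It meets the remaining kernel conditions of (A1) because
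$$
\|t_n\|h_n=nb_n^{1/4}\to0,\qquad \sum_n\|t_n\|^2h_n^{N+1}\le\sum_n n^2b_n^3<\infty.
$$

Let the $X_i$ be iid standard Gaussian vectors, so that (A2) and (A3) hold. Let $Y_i=s(X_i)\,\eta_i\cdot e_1$, where the coordinates of $\eta_i$ are independent symmetric signs. Then $r=\varphi=0$ and $s$ is continuous. Since $m_n^2\rho_n^N=b_n^{1/4}$ and $m_n^\theta\le b_n^{-1/8}$, we have $\mathbb E|Y_0|^p\lesssim1+\sum_n b_n^{1/8}<\infty$. Hence (A4) holds.

On the ball $\|u-ne_1\|\le\rho_n/2$ we have $s(u)\ge m_n/2$, $K_n(0,u)\ge ch_n/2$ and $f(u)\gtrsim\exp(-n^2)$. Also $0<\mathbb E[f_n(0)]\le\sup f$. Therefore
$$
v_n:=\frac{\mathbb E[Y_0^2K_n^2(0,X_0)]}{b_n^N\,\mathbb E[f_n(0)]^2}\gtrsim b_n^{-N}h_n^2m_n^2\rho_n^N\exp(-n^2)=b_n^{11/4-N}\exp(-n^2)\longrightarrow\infty.
$$
The number $v_n$ does not depend on $\Lambda_n$. For fixed $n$, the classical central limit theorem and law of large numbers show that $\sqrt{|\Lambda_n|b_n^N}\,r_n(0)$ tends in law to $\mathcal N(0,v_n)$ as $|\Lambda_n|\to\infty$. Choose $|\Lambda_n|\ge nb_n^{-N}$ so large that the two distribution functions differ by at most $1/n$ everywhere. Then (A1) holds, and the sequence is not tight. □

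## 4 Preliminary lemmas

**Lemma 1.** *Assume (A4). Then $f$ is bounded, and there is a function $H\ge1+|r|$ with $\|H(X_0)\|_p<\infty$ such that, whenever $f(u)>0$,*
$$
|r(u)-r(v)|\lesssim\big(H(u)+H(v)\big)\Big(1\wedge\frac{\|u-v\|}{\sqrt{f(u)}}\Big).
$$

*Proof.* By Taylor's formula there is $M>0$ such that
$$
|\psi(u+t)-\psi(u)-\nabla\psi(u)\cdot t|\le M\|t\|^2,\qquad\psi\in\{f,\varphi\}.\tag{2}
$$
Since $f\ge0$, the choice $t=-\nabla f(u)/(2M)$ gives Glaeser's inequality $\|\nabla f\|^2\le4Mf$. Hence $f(u+t)\le(\sqrt{f(u)}+\sqrt M\|t\|)^2$. So $\sqrt f$ is $\sqrt M$-Lipschitz and, being square integrable, it is bounded.

The function $\ell=\sqrt{f/(4M)}$ is $\frac12$-Lipschitz. Put
$$
u^{(k)}=u+\ell(u)e_k,\qquad H(u)=1+|r(u)|+\sum_{k=1}^N|r(u^{(k)})|.
$$
We have $f(u)/4\le f(u^{(k)})\le9f(u)/4$. Along each line parallel to $e_k$, the map $u\mapsto u^{(k)}$ has slope in $[\frac12,\frac32]$. A change of variables therefore gives $\int|r(u^{(k)})|^pf(u)\,du\le8\int|r|^pf\le8\,\mathbb E|Y_0|^p$. Thus $\|H(X_0)\|_p<\infty$.

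Let $f(u)>0$. By (2),
$$
\ell(u)|\partial_k\varphi(u)|\le|\varphi(u)|+|\varphi(u^{(k)})|+M\ell^2(u)\lesssim H(u)f(u),
$$
so $\|\nabla\varphi(u)\|\lesssim H(u)\sqrt{f(u)}$. If $\|u-v\|\le\sqrt{f(u)}$, then (2) and the two gradient bounds yield
$$
f(u)|r(u)-r(v)|=\big|\varphi(u)-\varphi(v)+r(v)(f(v)-f(u))\big|\lesssim\big(H(u)+H(v)\big)\|u-v\|\sqrt{f(u)}.
$$
If $\|u-v\|>\sqrt{f(u)}$, it is enough to use $|r|\le H$. □

Fix $x$ and abbreviate
$$
b=b_n,\qquad a=|\Lambda_n|b^N,\qquad w(u)=K_n(x,u),\qquad S(g)=\sum_{i\in\Lambda_n}g(X_i).
$$
We may assume $b\le1$. We shall use Davydov's inequality ([4]; see [8, Corollary A.2]): if $\alpha$ is the strong mixing coefficient between $\sigma(\xi)$ and $\sigma(\zeta)$, then $|\mathrm{Cov}(\xi,\zeta)|\le8\alpha^{1-2/p}\|\xi\|_p\|\zeta\|_p$.

**Lemma 2.** *Assume (A1)–(A4) and (M). Let $g$ be $w$, $w^2$ or $(r-c_n)w$, where $(c_n)$ is a bounded sequence. Then*
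$$
\mathrm{Var}\,S(g)\le|\Lambda_n|\,\mathbb E[g^2(X_0)]+o(a).
$$

*Proof.* Put $\Gamma_j=b^{-N}|\mathrm{Cov}(g(X_0),g(X_j))|$. By stationarity, it suffices to show that $\sum_{j\ne0}\Gamma_j\to0$. We prove that, for some constants $1<\beta<\beta'$ and all $j\neq0$,
$$
\Gamma_j\lesssim b^{N\gamma}\qquad\text{and}\qquad\Gamma_j\lesssim b^{-N\gamma(\beta-1)}|j|^{-d\beta'}.\tag{3}
$$
The first bound shows that each $\Gamma_j$ tends to zero. The geometric mean of the two bounds, with weights $1-1/\beta$ and $1/\beta$, gives $\Gamma_j\lesssim|j|^{-d\beta'/\beta}$. This is summable, so dominated convergence gives the lemma.

*The first bound.* Let $J=(1+|r|)|w|^{2/p}$, so that $|g|\lesssim(1+|r|)|w|=J|w|^\gamma$. By (M), Jensen's inequality and the boundedness of $f$, we have $\mathbb E[J^p(X_0)]\lesssim b^N$. In particular,
$$
\|g(X_0)\|_2\lesssim b^{N/2},\qquad\|g(X_0)\|_p\lesssim b^{N/p}.\tag{4}
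$$
Let $(U,Z)$ be either $(X_0,X_j)$ or a pair of independent copies of $X_0$. By (A2) its density is bounded uniformly in $j$, so $\mathbb E|w(U)w(Z)|\lesssim b^{2N}$. Hölder's inequality with exponents $(p,p,1/\gamma)$ gives
$$
\mathbb E|g(U)g(Z)|\lesssim\|J(X_0)\|_p^2\,\big(\mathbb E|w(U)w(Z)|\big)^\gamma\lesssim b^{N(1+\gamma)}.
$$
Using both choices of $(U,Z)$, we obtain the first bound in (3).

*The second bound under (A3)(i).* Since $\alpha_{1,\infty}$ is nonincreasing, (A3)(i) implies $\alpha_{1,\infty}^\gamma(m)\lesssim m^{-d(3-\gamma)}$. Davydov's inequality and (4) give $\Gamma_j\lesssim b^{-N\gamma}|j|^{-d(3-\gamma)}$. We take $\beta=2$ and $\beta'=3-\gamma$.

*The second bound under (A3)(ii).* Take two further independent copies $\varepsilon'$ and $\varepsilon''$ of the innovation field. Obtain $X_0'$ from $X_0$ by using $\varepsilon'_k$ in place of $\varepsilon_k$ whenever $|k|\ge|j|/2$. Obtain $X_j'$ from $X_j$ by using $\varepsilon''_k$ whenever $|k-j|\ge|j|/2$. Both variables have density $f$, and they are independent because they share no innovation. Moreover,
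$$
\tau:=\|X_0-X_0'\|_2=\|X_j-X_j'\|_2\le\sum_{|k|\ge|j|/2}\delta_{k,2}.
$$
Indeed, by Jensen's inequality, resampling $\varepsilon_k$ changes $\mathbb E[X_0\mid\varepsilon_l,\,|l|\le m]$ by at most $\delta_{-k,2}$ in $\mathbb L^2$. Resample the finitely many relevant innovations one at a time, then let $m\to\infty$ by martingale convergence. Since $\gamma<1$, it follows that
$$
\tau^\gamma\le\sum_{|k|\ge|j|/2}\delta_{k,2}^\gamma\lesssim|j|^{-dq}.
$$

By the independence of $X_0'$ and $X_j'$,
$$
\mathrm{Cov}(g(X_0),g(X_j))=\mathbb E\big[g(X_0)(g(X_j)-g(X_j'))\big]+\mathbb E\big[g(X_j')(g(X_0)-g(X_0'))\big].
$$
Each term has the form $\mathbb E[g(Z)(g(U)-g(U'))]$, where $Z,U,U'$ have density $f$ and $D=\|U-U'\|$ satisfies $\|D\|_2=\tau$. Since $K$ is bounded and Lipschitz, Lemma 1 gives
$$
|g(U)-g(U')|\lesssim\big(H(U)+H(U')\big)(D_1+D_2),
$$
where
$$
D_1=1\wedge\frac Db,\qquad D_2=|w(U)|\Big(1\wedge\frac D{\sqrt{f(U)}}\Big).
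$$
Both $D_1$ and $D_2$ are uniformly bounded, and the Cauchy-Schwarz inequality gives $\mathbb ED_2\le\tau(\int w^2)^{1/2}$. Hence
$$
\|D_1\|_{2/\gamma}\le(\mathbb ED_1^2)^{\gamma/2}\le(\tau/b)^\gamma,\qquad\|D_2\|_{1/\gamma}\lesssim(\mathbb ED_2)^\gamma\lesssim(\tau b^{N/2})^\gamma.
$$
Apply Hölder's inequality with exponents $(2,p,2/\gamma)$ to the term with $D_1$, and $(p,p,1/\gamma)$ to the term with $D_2$. By (4) and the identity $1/p+\gamma/2=1/2$,
$$
\Gamma_j\lesssim b^{-N}\big(b^{N/2}(\tau/b)^\gamma+b^{N/p}(\tau b^{N/2})^\gamma\big)\lesssim b^{-N/2-\gamma}|j|^{-dq}.
$$
We take $\beta=\frac32+\frac1\theta+\frac1N$, for which $N\gamma(\beta-1)=N/2+\gamma$, and $\beta'=q>\beta$. □

## 5 Proofs of the main results

*Proof of Proposition 1.* The function $m(u)=\mathbb E[|Y_0|^p\mid X_0=u]f(u)$ is integrable, and the left side of (M) equals $\int mw^2$. Case (c) is immediate. In general, $m$ is bounded on some ball $B$ with center $x$ and radius $\rho>0$, and
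$$
\int mw^2\le b^N\sup_Bm\int K^2+\sup_{\|t\|\ge\rho/b}K^2(t)\int m.
$$
This is $O(b^N)$ in case (b). If $N\le2$, then (A1) implies (b). □

*Proof of Theorem 1 and Corollary 1.* The bound (M) holds, by hypothesis or by Proposition 1. By (2) and the symmetry of $K$, we have $\mathbb E[f_n(x)]=f(x)+O(b^2)$ and $\mathbb E[\varphi_n(x)]=\varphi(x)+O(b^2)$. Thus, for large $n$,
$$
c_n:=\frac{\mathbb E[\varphi_n(x)]}{\mathbb E[f_n(x)]}=r(x)+O(b^2).\tag{5}
$$
In particular, the corollary follows from the theorem. When $f_n(x)\ne0$,
$$
\sqrt a\,\big(r_n(x)-c_n\big)=\frac{A_n+B_n}{f_n(x)},\tag{6}
$$
where
$$
A_n=\frac1{\sqrt a}\sum_{i\in\Lambda_n}w(X_i)\big(Y_i-r(X_i)\big),\qquad B_n=\frac{S((r-c_n)w)}{\sqrt a}.
$$

Let $h$ be $V$ or $(r-r(x))^2$, and put $F_n(t)=|h(x-bt)-h(x)|\,f(x-bt)$. Since $r=\varphi/f$ near $x$, the function $h$ is continuous at $x$, so $F_n\to0$ pointwise. By Jensen's inequality, (M) and the boundedness of $f$,
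$$
\int F_n^{p/2}K^2\lesssim b^{-N}\mathbb E\big[(1+|Y_0|^p)w^2(X_0)\big]\lesssim1.
$$
As $p/2>1$, the $F_n$ are uniformly integrable for the finite measure $K^2(t)\,dt$. Therefore
$$
b^{-N}\mathbb E\big[|h(X_0)-h(x)|\,w^2(X_0)\big]=\int F_nK^2\longrightarrow0.\tag{7}
$$

*The design term.* The definition of $c_n$ gives $\mathbb EB_n=0$. By Lemma 2, (5) and (7),
$$
\mathbb EB_n^2\le b^{-N}\mathbb E\big[(r(X_0)-c_n)^2w^2(X_0)\big]+o(1)\longrightarrow0.
$$

*The weights.* By Lemma 2 and (4), both $f_n(x)=S(w)/a$ and $S(w^2)/a$ have variance $O(1/a)$. They therefore converge in probability to the limits of their means, which are $f(x)$ and $f(x)\int K^2$. Using (7) with $h=V$, we get
$$
\frac{S(Vw^2)}a\xrightarrow{\ \mathbb P\ }V(x)f(x)\int K^2=f^2(x)\sigma^2(x).\tag{8}
$$

*The noise term.* Given $\mathcal X=\sigma(X_i;\,i\in\mathbb Z^d)$, the summands of $A_n$ are independent and centered, with total variance $S(Vw^2)/a$. Let $L_n$ be the sum of their conditional absolute moments of order $p$. By (M) and the boundedness of $K$,
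$$
\mathbb EL_n\lesssim a^{-p/2}|\Lambda_n|\,\mathbb E\big[|Y_0|^pw^2(X_0)\big]\lesssim a^{-\theta/2}\longrightarrow0.
$$
Hence every subsequence has a further subsequence along which (8) and $L_n\to0$ hold almost surely. Along it, Lyapunov's theorem applied to the conditional laws (or Chebyshev's inequality, if $V(x)=0$) gives, for each real $\lambda$,
$$
\mathbb E\big[e^{\mathrm i\lambda A_n}\mid\mathcal X\big]\longrightarrow\exp\big(-\lambda^2f^2(x)\sigma^2(x)/2\big)\quad\text{almost surely}.
$$
Taking expectations, we conclude that the whole sequence $A_n$ converges in law to $\mathcal N(0,f^2(x)\sigma^2(x))$. Since $B_n\to0$ and $f_n(x)\to f(x)>0$ in probability, the theorem follows from (6) and Slutsky's lemma. □

**Remark.** As in the proofs of [5], we used one $\theta$ in (A3) and (A4). They may instead carry different exponents $\theta$ and $\theta'$, with both moments of $Y_0$ finite. Lemma 2 needs (M) only for $r(X_0)$ in place of $Y_0$, with exponent $\theta$, and the last proof needs (M) only with $\theta'$. In cases (a) and (b), both bounds follow from the proof of Proposition 1, because $r$ is bounded near $x$.
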